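# Finitely generated models of production in continuous time with bounded rates

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A von Neumann model relates the states at the beginning and end of a period by finitely many linear inequalities. In the terminology of Rockafellar [1974] it is a *polyhedral convex process*. In continuous time one starts instead from a closed convex process $S$ of feasible rates, and the inclusion $\dot y\in S(y)$ yields a semigroup of convex processes $T^\tau$. Rockafellar constructed these semigroups for bounded rates, that is, for $S(0)=\{0\}$. He doubted that finite generation would survive the passage to continuous time. We ask exactly when it does.

The answer is rigid. Suppose that rates are bounded, that trajectories can be continued from every state of $D=D(S)$, and that for one $\tau$ the graph of $T^\tau$ is polyhedral with nonempty interior. We show that then, even if $S$ is not polyhedral,

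$$T^\tau(a)=\{b\in D\mid p_j\cdot b\le e^{\lambda_j\tau}p_j\cdot a,\ j=1,\dots,s\},\qquad a\in D.$$

Thus the model can only say that each of finitely many indices $p_j\cdot y$ grows at most at its own rate $\lambda_j$.

Our main result, Theorem 2, determines all polyhedral $S$ with bounded rates for which every $T^\tau$ is polyhedral. State constraints and equality constraints are allowed. The criterion consists of an eigenvector condition on the facets of the graph of $S$ and a condition on accelerations. Theorem 3 shows that one polyhedral $T^\tau$ already forces the criterion, provided the boundary of $D$ cannot be reached from its interior.

Eigenvectors of adjoint processes were used by Aubin, Frankowska and Olech [1986] to study controllability. Wolenski [1990] and Smajdor [2004] relate set-valued semigroups to their generators. Integrating linear differential inequalities is a familiar way to obtain polyhedral *outer bounds* for reachable sets; see Harwood and Barton [2016]. Here the issue is exactness. When $S$ is single-valued, our condition on accelerations is a relative of the absence of internal tangencies in the isolating blocks of Conley and Easton [1971]. The problem of embedding a discrete model in continuous time is classical for Markov chains (Kingman [1962]), and Yakovenko [2026] has recently shown that embedding can fail in stationary dynamic optimization. I know of no earlier characterization of the polyhedral case.

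## 2. Rate processes and trajectories

A *rate process* is a closed convex process $S:R^n\to R^n$ with $S(0)=\{0\}$. We write $G$ for its graph and $D$ for its effective domain. Then $|v|\le\text{const}\,|y|$ on $G$, and $D$ is closed.

The *jet* of a curve $y$ at $t$ is $(y(t),\dot y(t))$. A *trajectory* is an absolutely continuous curve with jets almost everywhere in $G$. Let $C^\tau$ be the set of *ends* $(y(0),y(\tau))$ of trajectories on $[0,\tau]$, and let $T^\tau$ be the process with graph $C^\tau$. By Rockafellar [1974, Theorem 9], the $T^\tau$ are closed convex processes and $T^{\sigma+\tau}=T^\sigma T^\tau$. Trajectories may be added, shifted, concatenated, and smoothed by nonnegative kernels. Replacing $S$ by $-S$ reverses time.

Trajectories remain in $V=\operatorname{span}D$, so replacing $G$ by $G\cap(V\times V)$ changes no $T^\tau$. After finitely many such replacements, $D$ has interior in the state space. **We assume throughout that $\operatorname{int}D\ne\emptyset$.**

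LEMMA 1: Let $N$ be a subspace of $R^n\times R^n$. There are a subspace $W$, a linear map $B:W\to W$ with graph in $N$, and a $B$-invariant subspace $E_N\subset W$ such that, for every $\tau>0$, the ends of the curves with jets in $N$ form the space

$$N^\tau=\{(a,b)\mid a\in W,\ b\in e^{\tau B}a+E_N\}.$$

Each pair is realized by a smooth curve depending linearly on it.

*Proof:* Reduce $N$ as above. It then describes a linear control system $\dot y=By+u$ on $W$, with $u$ ranging over a subspace. Take for $E_N$ its controllable subspace. ∎

For $L=\operatorname{span}G$ we have $W=R^n$. In this case we write $A,E$ for $B,E_N$, and $\equiv$ for congruence modulo $E$. Thus $E$ is the smallest $A$-invariant subspace containing $\{e\mid(0,e)\in L\}$, and $v\equiv Ay$ on $L$.

The relative interior $\operatorname{ri}G$ projects onto $\operatorname{int}D$. If $(y,v)\in\operatorname{ri}G$, the solutions of $\dot x=v+A(x-y)$ starting near $y$ are trajectories for a uniform short time in both directions. Since also the mean of the jets of any trajectory lies in $G$, we have, in the sense of set convergence,

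$$G=\lim_{\tau\downarrow0}\{(a,(b-a)/\tau)\mid(a,b)\in C^\tau\}.\tag{1}$$

Call a trajectory *strict* if its jets lie almost everywhere in a compact subset of $\operatorname{ri}G$. Let $\tau^*>0$ be the supremum of the durations of strict trajectories. By Lemma 1, for $\tau<\tau^*$ the cone $C^\tau$ spans $L^\tau$, and the ends of strict trajectories lie in $\operatorname{ri}C^\tau$.

*If $D(T^\tau)=D$ for some $\tau>0$, then $\tau^*=\infty$.* Indeed, fix a strict trajectory $y^*$. From any $b\in\operatorname{int}D$ we obtain a strict trajectory of the same duration by adding $\varepsilon y^*$ to a trajectory starting at $b-\varepsilon y^*(0)$. This can be repeated.

LEMMA 2: Let $y$ be a trajectory on $[0,\tau]$ lying in $\operatorname{int}D$. Then $T^\tau(a)$ is nonempty for $a$ near $y(0)$, and its distance from $y(\tau)$ tends to $0$ as $a\to y(0)$.

*Proof:* For small $h$, every $y(t)$ is interior to $D(T^h)$. A multifunction with convex graph is lower semicontinuous on the interior of its domain. Apply this successively with $h=\tau/k$. ∎

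## 3. Growth inequalities and flat faces

A *growth form* is a linear function

$$g(y,v)=\lambda\,p\cdot y+r\cdot y-p\cdot v,\qquad r\in E^\perp,\quad p\notin E^\perp .$$

Its *integrated form* is

$$g^\tau(a,b)=e^{\lambda\tau}p\cdot a+\int_0^\tau e^{\lambda(\tau-t)}\,r\cdot e^{tA}a\,dt-p\cdot b .$$

Along any curve with $\dot y\equiv Ay$ one has

$$g^\tau(y(0),y(\tau))=\int_0^\tau e^{\lambda(\tau-t)}g(y,\dot y)\,dt.\tag{2}$$

Moreover, if $x\equiv e^{sA}a$, then

$$g^{s+t}(a,b)=e^{\lambda t}g^s(a,x)+g^t(x,b).\tag{3}$$

A *facet* of a convex cone is a face of dimension one less than that of the cone. We write rbd for relative boundary.

THEOREM 1: Let $S$ be any rate process and let $\tau<\tau^*$. Every facet $\Theta$ of $C^\tau$ which meets $\operatorname{int}D\times\operatorname{int}D$ is cut out by $g^\tau=0$ for some growth form $g$ nonnegative on $G$. In particular, if $T^\tau$ is polyhedral, there are finitely many such forms $g_j$ for which $C^\tau$ equals

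$$Q^\tau=\{(a,b)\in D\times D\mid b\equiv e^{\tau A}a,\ \ g_j^\tau(a,b)\ge0\text{ for all }j\}.\tag{4}$$

When $C^\tau$ has interior, $E=R^n$ and $r=0$. This gives the formula of the introduction, and each $p_j$ is an eigenvector of the adjoint: $\lambda_jp_j\in S^*(p_j)$.

The idea of the proof is that a trajectory whose ends lie in a facet can be shifted in time without leaving that facet. We first need to prolong it.

LEMMA 3: For each compact $K\subset\operatorname{int}D$ there is $\delta_0>0$ with the following property. If $(a,b)\in\operatorname{rbd}C^\tau$, $b\in K$, $\delta\le\delta_0$ and $\tau+\delta<\tau^*$, then $(a,c)\in\operatorname{rbd}C^{\tau+\delta}$ for some $c\in T^\delta(b)$.

*Proof:* Let $p\cdot z\le q\cdot x$ be an inequality for $(x,z)\in C^\tau$ which is tight at $(a,b)$ and strict on $\operatorname{ri}C^\tau$. Choose $\rho,\delta_0$ so that, for $\delta\le\delta_0$ and $x$ within $\rho$ of $K$, the set $T^\delta(x)$ is nonempty and lies within $\rho/4$ of $x$.

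The function $k(x,\pi)=\sup\{\pi\cdot z\mid z\in T^\delta(x)\}$ is concave in $x$. For such $x$ it differs from $\pi\cdot x$ by at most $\rho|\pi|/4$. Its supergradients at $b$ therefore lie within $|\pi|/2$ of $\pi$. Apply Kakutani's fixed point theorem to

$$\pi\mapsto p+\pi-\partial_xk(b,\pi)$$

on the ball of radius $2|p|$. We obtain $\pi$ with $p\in\partial_xk(b,\pi)$. By homogeneity, $k(x,\pi)\le p\cdot x$ for all $x$, with equality at $b$.

Let $c$ attain $k(b,\pi)$. Then $\pi\cdot z\le q\cdot x$ on $C^{\tau+\delta}$. This inequality is tight at $(a,c)$ and strict at the ends of a strict trajectory. ∎

*Proof of Theorem 1:* Fix a point of $\operatorname{ri}\Theta$. It belongs to $\operatorname{int}D\times\operatorname{int}D$, and near it $\operatorname{rbd}C^\tau$ coincides with $\Theta$. Take a small relatively open neighborhood $U$ of it in $\Theta$, and a small $\delta>0$.

By Lemma 3, used in both directions of time, every trajectory $y$ with ends in $U$ extends to $[-\delta,\tau+\delta]$ with ends in $\operatorname{rbd}C^{\tau+2\delta}$. The added pieces lie in $\operatorname{int}D$. We claim that

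$$(y(s),y(s+\tau))\in\Theta\qquad\text{for }|s|<\delta.\tag{5}$$

Otherwise this pair would be in $\operatorname{ri}C^\tau$. Lemma 2, applied forward on $[-\delta,s]$ and backward on $[s+\tau,\tau+\delta]$, would then put the ends of the extension in $\operatorname{ri}C^{\tau+2\delta}$.

Let $\mathcal T$ be the convex cone of smooth trajectories on $[0,\tau]$ with ends in $\Theta$. By (5), shifting the extensions by less than $\delta$ and smoothing with narrow kernels gives members of $\mathcal T$. Hence the ends of members of $\mathcal T$ are dense in $U$ and span the same space as $\Theta$. Fix $y^0\in\mathcal T$ with ends in $U$.

Let $F(t)$ be the smallest face of $G$ containing the jets at $t$ of all members of $\mathcal T$. Take $y\in\mathcal T$, $t\in(0,\tau)$ and $t'\in[0,\tau]$ with $|t-t'|<\delta$. For small $\varepsilon$, the ends of $y^0+\varepsilon y$ lie in $U$. Extending, shifting by $t-t'$ and smoothing, we see that its jet at $t$ is a limit of points of $F(t')$. Since $F(t')$ is a closed face, the jet of $y$ at $t$ belongs to it. By continuity this holds also for $t=0,\tau$. Thus $F(t)$ is a fixed face $F$, independent of $t$.

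For each $t$, some member of $\mathcal T$ has its jet in $\operatorname{ri}F$ at $t$, and hence near $t$. A finite sum gives $y\in\mathcal T$ with all its jets in $\operatorname{ri}F$. Since $F$ meets $\operatorname{int}D\times R^n$, this $y$ lies in $\operatorname{int}D$.

Put $N=\operatorname{span}F$. If $\eta$ is smooth with jets in $N$, then $y\pm\varepsilon\eta$ are trajectories for small $\varepsilon$, and their ends lie in the face $\Theta$. Conversely, all members of $\mathcal T$ have jets in $N$. Therefore

$$\operatorname{span}\Theta=N^\tau .\tag{6}$$

In particular $F\neq G$. In the notation of Lemma 1, $E_N\subset E$ and $\dim W+\dim E_N=n+\dim E-1$.

If $W\ne R^n$, then $W$ is a hyperplane and $N^\tau=\{(a,b)\in L^\tau\mid a\in W\}$. Then $D(T^\tau)$ lies on one side of $W$. This contradicts Lemma 2, because $y(0)\in W$.

So $W=R^n$, and $E_N$ is a hyperplane of $E$. Choose $p\in E_N^\perp\setminus E^\perp$. Invariance of $E_N$ gives $B^*p\in E_N^\perp=Rp+E^\perp$, so that

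$$g(x,v)=p\cdot(Bx-v)$$

is a growth form. Up to a scalar factor it depends only on $F$. We have $g^t(a,b)=p\cdot(e^{tB}a-b)$, which vanishes on $N^t$ but not on $L^t$. Hence $g^\tau=0$ cuts out $\Theta$, and by (2), $g$ vanishes along curves with jets in $N$. Choose the sign so that $g^\tau\ge0$ on $C^\tau$.

For small $d$, the curve $y(t)+e^{tB}d$ is a trajectory with jets in $F$. Its final point $x$ ranges over a neighborhood of $y(\tau)$. Follow this curve on $[s,\tau]$, and continue for time $s$ by a smooth trajectory with any initial jet $(x,v)\in\operatorname{ri}G$. Using (2) and letting $s\downarrow0$, we get $g(x,v)\ge0$. Thus $g$ has a local minimum $0$ on the convex set $G$ at the final jet of $y$. So $g\geq 0$ on $G$.

Finally, consider a facet not meeting $\operatorname{int}D\times\operatorname{int}D$. By convexity, either all its first components or all its second components lie on the boundary of $D$. It is therefore cut out by $m\cdot a=0$ or $m\cdot b=0$, with $m\cdot y\ge0$ on $D$. This gives (4). ∎

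## 4. The criterion for finite generation

When $S$ is polyhedral, let $m_i\cdot y\ge0$ be the facet inequalities of $D$. A *rate facet* is a facet of $G$ which meets $\operatorname{int}D\times R^n$. Let $g_j\ge0$ be the inequalities of the rate facets, so that

$$G=\{(y,v)\in L\mid y\in D,\ g_j(y,v)\ge0\text{ for all }j\}.$$

We consider two conditions.

**(H1)** $L=\{(y,v)\mid v\equiv Ay\}$, and the $g_j$ can be taken to be growth forms.

**(H2)** Let $(y,v)\in G$, and put $I=\{i\mid m_i\cdot y=0\}$ and $J=\{j\mid g_j(y,v)=0\}$. If $m_i\cdot v=0$ for all $i\in I$, there is a vector $w$ with

$$(v,w)\in L,\qquad g_j(v,w)=0\ \ (j\in J),\qquad m_i\cdot w\le0\ \ (i\in I).$$

Condition (H2) asks for an acceleration which keeps the binding rate constraints binding and does not bend away from the boundary into $D$.

THEOREM 2: For a rate process $S$ with $\operatorname{int}D\ne\emptyset$, the following are equivalent.

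(a) Along some sequence $\tau\downarrow0$, the cones $C^\tau$ are polyhedral with a bounded number of faces.

(b) $S$ and all the $T^\tau$ are polyhedral.

(c) $S$ is polyhedral and satisfies (H1) and (H2).

In this case $C^\tau=Q^\tau$ for all $\tau<\tau^*$, where (4) is formed from the rate facets.

Under (H1) it is convenient to write

$$g_j(y,v)=p_j\cdot(A_jy-v),\qquad g_j^\tau(a,b)=p_j\cdot(e^{\tau A_j}a-b),$$

where $A_j-A$ has range in $E$. This is possible because $p_j\notin E^\perp$. Note that

$$p_j\cdot A_je=\lambda_j\,p_j\cdot e\qquad\text{for }e\in E.\tag{7}$$

*Proof:* We show in Section 5 that (c) implies $C^\tau=Q^\tau$ for small $\tau$. This gives (a). It also gives (b), since products of polyhedral processes are polyhedral (Rockafellar [1974, Theorem 3]). Here we prove the remaining assertions.

*Condition (a) makes $S$ polyhedral.* The nearest-point maps of the cones in (1) converge pointwise to that of $G$. The nearest point in a polyhedral cone is the orthogonal projection on the span of a face. Passing to a subsequence, we find that the nearest-point map of $G$ is a continuous selection from finitely many linear maps. It is therefore linear on each cell of a finite arrangement of hyperplanes. Its range $G$ is a finite union of finitely generated cones and, being convex, is finitely generated.

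We may now assume that $S$ is polyhedral and that $T^\tau$ is polyhedral along a sequence $\tau\downarrow0$.

*Necessity of (H1).* The forms supplied by Theorem 1 depend only on faces of $G$. Hence one finite set $\Gamma$ of them describes $C^\tau$ through (4) for all small $\tau$ in the sequence. Each $g\in\Gamma$ is positive on $\operatorname{ri}G$. Let

$$G'=\{(y,v)\mid y\in D,\ v\equiv Ay,\ g(y,v)\ge0\text{ for }g\in\Gamma\}\supset G.$$

The points of $G'$ with $y\in\operatorname{int}D$ and all $g>0$ are dense in $G'$, and they form a nonempty open subset of $\{v\equiv Ay\}$. For such a point, the solution of $\dot x=v+A(x-y)$, $x(0)=y$, has ends in $C^\tau$ for small $\tau$ in the sequence, by (2). So $(y,v)\in G$ by (1). Thus $G=G'$, and (H1) holds.

The face $F$ in (6) lies in some rate facet, and the corresponding $g_j^\tau$ vanishes on $\Theta$ by (2). Consequently $C^\tau=Q^\tau$, formed from the rate facets, whenever $\tau<\tau^*$ and $T^\tau$ is polyhedral. This also proves the last assertion of the theorem.

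*Necessity of (H2).* Let $y,v,I,J$ satisfy the premise of (H2), and fix $(y^*,v^*)\in\operatorname{ri}G$. Denote by $P(\kappa)$ the following system in $w$:

$$w\equiv Av,\qquad g_j(v,w)=0\ \ (j\in J),\qquad m_i\cdot w\le2\kappa\,m_i\cdot y^*\ \ (i\in I).$$

A fixed linear system which can be solved with arbitrarily small errors is solvable. It therefore suffices to solve $P(\kappa)$ for arbitrarily small $\kappa>0$.

Take any $w\equiv Av$, put $u=\kappa y^*-w/2$, and take any $u'\equiv Au$. We claim that $P(\kappa)$ is solvable if

$$\Delta_j=g_j(u+w/6,\ u'+Aw/6)-\tfrac13\lambda_jg_j(v,w)>0\qquad(j\in J).\tag{8}$$

Choose smooth curves $\xi_0,\xi_1$ with jets in $L$ whose successive derivatives at $0$ are $y,v,w,Aw$ and $u,u'$, respectively. For $\xi=\xi_0+h^2\xi_1$, Taylor's formula and (2) give

$$\xi(\pm h)=y\pm hv+\kappa h^2y^*+O(h^3),$$

$$g_j^{2h}(\xi(-h),\xi(h))=2h^3\Delta_j+O(h^4)\qquad(j\in J).$$

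For $j\notin J$ the latter quantity is $2h\,g_j(y,v)+O(h^2)$. Hence $(\xi(-h),\xi(h))\in Q^{2h}$ for small $h$. When $2h$ belongs to our sequence, a trajectory $x$ on $[-h,h]$ joins these points. Put

$$w_h=2\,(y+\kappa h^2y^*-x(0))/h^2=(x(h)+x(-h)-2x(0))/h^2+O(h).$$

Since $x(0)\in D$, the vector $w_h$ satisfies the inequalities of $P(\kappa)$. Since $x(\pm h)\equiv e^{\pm hA}x(0)$ and $x(0)=y+O(h)$, we have $w_h\equiv Av+O(h)$.

For $j\in J$, the two terms in (3) belonging to the halves of $x$ are nonnegative, so each is $O(h^3)$. Thus $p_j\cdot x(\pm h)=p_j\cdot e^{\pm hA_j}x(0)+O(h^3)$. Using (7),

$$p_j\cdot w_h=p_j\cdot A_j^2y+O(h)=p_j\cdot A_jv+O(h).$$

So $w_h$ solves $P(\kappa)$ with error $O(h)$, and the claim follows.

For large $\kappa$, (8) holds with $w=Av$ and $u'=\kappa v^*-Aw/2$. Now suppose that $w$ solves $P(\kappa)$, and form $u$ with $3\kappa/4$ in place of $\kappa$. Then $z=u+w/6$ satisfies

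$$m_i\cdot z\ge\tfrac1{12}\kappa\,m_i\cdot y^*>0\qquad(i\in I).$$

Hence $y+\varepsilon z\in\operatorname{int}D$ for small $\varepsilon>0$, and $(y+\varepsilon z,v+\varepsilon z')\in\operatorname{ri}G$ for some $z'$. With $u'=z'-Aw/6$ we get $\Delta_j=g_j(z,z')>0$. So $P(3\kappa/4)$ is solvable, and iteration finishes the argument. ∎

## 5. Construction of trajectories

Assume (c). By (2), $C^\tau\subset Q^\tau$. We prove equality for small $\tau$ by induction on $\dim E$. The induction hypothesis enters only in the next lemma, which is vacuous when $E=\{0\}$.

LEMMA 4: There is $\tau_0\in(0,\tau^*)$ such that, for $\tau\le\tau_0$, every pair in $Q^\tau$ at which some $g_j^\tau$ vanishes belongs to $C^\tau$.

*Proof:* We begin with a remark. Let $F'$ be a face of $G$ meeting $\operatorname{int}D\times R^n$. Its span $N'$ is defined in $L$ by the forms $g_k$ vanishing on $F'$. Let $W'$ be the first projection of $N'$. Applying (H2) on $\operatorname{ri}F'$ gives

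$$N'\subset W'\times W'.\tag{9}$$

In particular, every point of $W'$ starts a curve, defined for all time, with jets in $N'$.

The rate facet $F_j$ is the graph of a rate process $S_j$. Its span is

$$L_j=\{(y,v)\mid v-A_jy\in E_j\},\qquad E_j=E\cap p_j^\perp,$$

so its domain $D_j$ has interior. By (7), $E_j$ is $A_j$-invariant. The rate facets of $S_j$ are cut out by some of the $g_k$, which remain growth forms. Thus $S_j$ satisfies (H1).

If $(y,v)$ satisfies the premise of (H2) for $S_j$, then $y\pm\varepsilon v\in D_j\subset D$ for small $\varepsilon$. So (H2) for $S$ supplies a vector $w$. It remains to check $m\cdot w\le0$ for each facet inequality $m\cdot y\geq 0$ of $D_j$ that is tight at $y$.

If this facet lies in the boundary of $D$, then $m$ is a positive multiple of some $m_i$, and the inequality holds. Otherwise the remark applies to

$$F'=F_j\cap(m^\perp\times R^n),\qquad W'=m^\perp.\tag{10}$$

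Here $(v,w)\in N'$, so $m\cdot w=0$ by (9). Thus $S_j$ satisfies (H2), and by induction formula (4) is exact for $S_j$ and small $\tau$.

Now let $(a,b)\in Q^\tau$ and $g_j^\tau(a,b)=0$. Then $(a,b)\in L_j^\tau$, and we need only show that $a,b\in D_j$. By reversal of time it suffices to treat $a$.

Suppose $a\notin D_j$. Join $(a,b)$ by a segment to the ends of a strict trajectory of $S_j$. On this segment there is a pair $(a',b')$ such that $a'\in\operatorname{int}D$, $a'$ lies on a facet of $D_j$, and $g_k^\tau(a',b')>0$ for all $k\ne j$. Form (10) for that facet. By Farkas' lemma,

$$m\cdot y=\sum_{k\ne j}\alpha_kg_k(y,v)\quad\text{on }L_j,$$

where $\alpha\ge0$, $\alpha\ne0$, and only forms vanishing on $F'$ occur. No $m_i$ occurs, because $a'\in\operatorname{int}D$.

Putting $y=0$ shows that $\sum\alpha_kp_k\perp E_j$. So $\sum\alpha_kg_k^\tau(a',\cdot)$ is constant on $e^{\tau A_j}a'+E_j$. A curve from $a'$ with jets in $N'$ shows that the constant is $0$. But the value at $b'$ is positive, a contradiction. ∎

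Let $\tau\le\tau_0$ and $(a,b)\in Q^\tau$. For $0\le t\le\tau$ and $x\equiv e^{tA}a$, put

$$U_j=g_j^t(a,x),\qquad V_j=e^{-\lambda_j(\tau-t)}g_j^{\tau-t}(x,b).$$

Let $M(t)$ be the set of such $x$ satisfying all the constraints $m_i\cdot x\ge0$, $U_j\ge0$, $V_j\ge0$. These are the candidates for the state at time $t$. Along any absolutely continuous curve with $x(t)\equiv e^{tA}a$,

$$\dot U_j=\lambda_jU_j+g_j(x,\dot x),\qquad\dot V_j=\lambda_jV_j-g_j(x,\dot x).\tag{11}$$

A *multiplier* is a vector $(\gamma,\alpha,\beta)\ge0$ such that

$$\sum\gamma_im_i-\sum(\alpha_j-\beta_j)p_j\in E^\perp .$$

The multipliers form a finitely generated cone which does not depend on $t,a,b$. For each multiplier, the expressions

$$\Phi(t)=\sum\gamma_i\,m_i\cdot x+\sum(\alpha_jU_j+\beta_jV_j),$$

$$\psi(z)=\sum\gamma_i\,m_i\cdot z'+\sum(\alpha_j-\beta_j)g_j(z,z')$$

are independent of the choices of $x\equiv e^{tA}a$ and $z'\equiv Az$. The function $\psi$ is linear, while $\Phi$ is analytic in $t$ and linear in $(a,b)$. By (11),

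$$\dot\Phi(t)=\psi(x)+\sum\lambda_j(\alpha_jU_j+\beta_jV_j).\tag{12}$$

By Farkas' lemma, $M(t)\ne\emptyset$ if and only if $\Phi(t)\ge0$ for every multiplier.

Call the pair $(a,b)$ *strict* if $a,b\in\operatorname{int}D$ and all $g_j^\tau(a,b)>0$.

LEMMA 5: Let $(a,b)$ be strict, with every $M(t)$ nonempty. Suppose that $0<t_0<\tau$ and that some constraint is tight at a point $\bar x\in\operatorname{ri}M(t_0)$. Then $(a,\bar x)\notin C^{t_0}$ and $(\bar x,b)\notin C^{\tau-t_0}$.

*Proof:* The constraints tight at $\bar x$ are tight on all of $M(t_0)$. By strict complementarity there is a multiplier, positive exactly on these constraints, with $\Phi(t_0)=0$. Evaluating at $x=a$ and $x=b$ shows that $\Phi(0)+\Phi(\tau)>0$. Since $\Phi$ is analytic and nonnegative,

$$\Phi(t)=\kappa(t-t_0)^k+\cdots,\qquad\kappa>0,\quad k\ge2\text{ even}.$$

Suppose a trajectory $x$ joins $a$ to $\bar x$ on $[0,t_0]$; the other case is symmetric. By (3), $x(t)\in M(t)$. So each constraint occurring in $\Phi$ has value $O(|t-t_0|^k)$ along $x$. Let $(u_\rho,v_\rho)\in G$ be the mean of the jets of $x$ over $[t_0-\rho,t_0]$. Then, using (11),

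$$m_i\cdot u_\rho,\quad m_i\cdot v_\rho\quad(\gamma_i>0),\qquad g_j(u_\rho,v_\rho)\quad(\alpha_j+\beta_j>0)$$

are all $O(\rho^{k-1})$.

By Hoffman [1952], the distance to a fixed nonempty polyhedron is at most a constant times the violation of its defining inequalities. Hence there is $(u,v)\in G$, within $O(\rho^{k-1})$ of $(u_\rho,v_\rho)$, at which all the displayed quantities vanish. For small $\rho$, $u$ is near $\bar x$, so $m_i\cdot u>0$ when $\gamma_i=0$. Thus (H2) applies to $(u,v)$. Taking $z'=w$ in the definition of $\psi$ gives $\psi(v)\le0$.

On the other hand, (12) gives $\psi(x(t))=\dot\Phi(t)+O(|t-t_0|^k)$. Therefore

$$\psi(v)=\frac{\psi(x(t_0))-\psi(x(t_0-\rho))}{\rho}+O(\rho^{k-1})=k\kappa\rho^{k-2}+O(\rho^{k-1}),$$

which is positive for small $\rho$. This is a contradiction. ∎

*Completion of the proof of Theorem 2.* Let $X^\tau$ be the closed convex cone of pairs in $Q^\tau$ for which every $M(t)$ is nonempty. Let $Y^\tau$ consist of the pairs in $Q^\tau$ for which $e^{tA}a+E$ meets $D$ for every $t\in[0,\tau]$. Then

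$$C^\tau\subset X^\tau\subset Y^\tau\subset Q^\tau .$$

Given a pair in $Q^\tau\setminus X^\tau$, move toward it along a segment from the ends of a strict trajectory. Let $(a,b)$ be the last point in $X^\tau$. It is a strict pair. We claim that it satisfies the hypotheses of Lemma 5 for some $t_0$ and $\bar x$.

Otherwise $\Phi>0$ on $(0,\tau)$ for each of the finitely many nonzero generating multipliers. At $t=0$, either $\Phi(0)>0$ or $\gamma=0$ and $\beta=0$. In the latter case $\Phi(0)=0$ for all pairs, and (12) gives

$$\dot\Phi(0)=\sum\alpha_jg_j(a,v)>0,$$

where $v$ is chosen with $(a,v)\in\operatorname{ri}G$. The situation at $t=\tau$ is symmetric. Thus $\Phi\ge0$ on $[0,\tau]$ persists for nearby pairs, contrary to the choice of $(a,b)$. This proves the claim, which we now use twice.

First suppose that the given pair lies in $Y^\tau$. Then for $(a,b)$ every coset $e^{tA}a+E$ meets $\operatorname{int}D$. The multiplier with $\Phi(t_0)=0$ therefore cannot have $\alpha=\beta=0$. So some $U_j$ or $V_j$ vanishes at $\bar x$, and Lemma 4 contradicts Lemma 5. Hence $Y^\tau=X^\tau$ for all $\tau\le\tau_0$.

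Every pair in $Y^\tau$ can consequently be split into two pairs in $Y^{\tau/2}$. Repeated splitting and (3) give points $y(t)$, for dyadic $t/\tau$, with $(y(s),y(t))\in Q^{t-s}$ whenever $s<t$.

For $(x,z)\in Q^h$ with $h\le\tau_0$, the vector $e=z-e^{hA}x\in E$ satisfies $p_j\cdot e\le\text{const}\,h|x|$. Since

$$\{e\in E\mid p_j\cdot e\le0\text{ for all }j\}=S(0)=\{0\},$$

it follows that $|z-x|\le\text{const}\,h|x|$. So $y$ extends to a Lipschitz curve in $D$. Differentiation gives $\dot y\equiv Ay$ and $g_j(y,\dot y)\ge0$ almost everywhere. Thus $Y^\tau=C^\tau$ for all $\tau\le\tau_0$.

Finally, let the given pair be any point of $Q^\tau\setminus X^\tau$. Since $(a,b)\in Y^\tau$, we have $(a,\bar x)\in Y^{t_0}=C^{t_0}$, again contradicting Lemma 5. Hence $Q^\tau=X^\tau=C^\tau$. ∎

## 6. A single period

THEOREM 3: Let $S$ be a rate process whose trajectories starting in $\operatorname{int}D$ remain in $\operatorname{int}D$. If $T^\tau$ is polyhedral for one $\tau>0$, then (a), (b) and (c) hold.

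*Proof:* Trajectories from $\operatorname{int}D$ can be continued indefinitely. So $D=D(T^\tau)$ is polyhedral and $\tau^*=\infty$. Take the forms $g_j$ describing $C^\tau$ in Theorem 1, and use them to define $Q^t\supset C^t$ for $t<\tau$.

Suppose $Q^t\ne C^t$. A segment from the ends of a strict trajectory to a point of $Q^t\setminus C^t$ contains a pair $(a,b)\in\operatorname{rbd}C^t$ with $a,b\in\operatorname{int}D$ and all $g_j^t(a,b)>0$.

The states reachable from $a$ within time $\tau$ form a compact subset of $\operatorname{int}D$. Finitely many applications of Lemma 3 therefore give $c\in T^{\tau-t}(b)$ with $(a,c)\in\operatorname{rbd}C^\tau$. But $a,c\in\operatorname{int}D$, and all $g_j^\tau(a,c)>0$ by (3). This contradicts (4). So $C^t=Q^t$ for all $t<\tau$, and (a) follows. ∎

Theorem 1 also restricts the convex bifunctions that can arise in continuous time.

THEOREM 4: Let $\ell$ be a closed convex function on $R^n\times R^n$ which is bounded on its effective domain. Suppose that this domain is compact and has an interior point $(x_0,0)$. If

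$$f_\tau(a,b)=\inf\Big\{\int_0^\tau\ell(x,\dot x)\,dt\ \Big|\ x(0)=a,\ x(\tau)=b\Big\}$$

is affine on a nonempty open set, then on that set it has the form $p\cdot(b-a)+\text{const}$. In particular, a polyhedral $f_\tau$ depends only on $b-a$ on its effective domain.

*Proof:* Choose $K$ greater than an upper bound for the finite values of $\ell$. Define a rate process on $R\times R^n\times R$ by

$$G=\{((s,sx,c),(0,sv,s\zeta))\mid s\ge0,\ c\in R,\ \ell(x,v)\le\zeta\le K\}.$$

We may take $A=0$, and $E$ is the hyperplane where the first coordinate vanishes. Resting at $x_0$ shows that $\tau^*=\infty$.

An affine piece of $f_\tau$ gives a facet of $C^\tau$ meeting $\operatorname{int}D\times\operatorname{int}D$. In its equation the initial and final cost coordinates have opposite nonzero coefficients. Comparison with $g^\tau$ gives $e^{\lambda\tau}=1$, so the coefficients of $a$ and $b$ are opposite as well. ∎

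## 7. Examples and limitations

**Example 1 (A Model with No Continuous-Time Version).** For $\varepsilon>0$ and $a\in R^2_+$, let

$$T(a)=\{b\ge a\mid b_1+2b_2\le(1+\varepsilon)a_1+(2+\varepsilon)a_2\}.$$

The vectors $(1,2)$ and $(1+\varepsilon,2+\varepsilon)$ are not proportional. By Theorem 1, $T$ is not of the form $T^\tau$ for any rate process with domain $R^2_+$, however small $\varepsilon$ is.

**Example 2 (Two Rates).** Let $\mu<\lambda$. Let $D,K_1,K_2$ be polyhedral cones with $\operatorname{int}D\neq\emptyset$, $D\subset K_1\cap K_2$ and $K_1\cap(-K_2)=\{0\}$. On $D$ put

$$S(y)=(\mu y+K_1)\cap(\lambda y-K_2).$$

Then (H1) holds, and (H2) holds with $w=(\lambda+\mu)v-\lambda\mu y$. Since $\lambda y\in S(y)$, we have $\tau^*=\infty$. Hence, for all $\tau>0$ and $a\in D$,

$$T^\tau(a)=D\cap(e^{\mu\tau}a+K_1)\cap(e^{\lambda\tau}a-K_2).$$

**Example 3 (Three Rates).** On $R^2_+$ let $0\le v_i\le2y_i$ and $v_1+v_2\le y_1+y_2$. Condition (H1) holds. At $y=(1,1)$, $v=(2,0)$, condition (H2) would require $w_1=4$, $w_2=0$ and $w_1+w_2=2$. By Theorem 3, no $T^\tau$ with $\tau>0$ is polyhedral.

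**Example 4 (A State Constraint).** On $D=\{(y_0,y_1,y_2)\mid y_0\ge0,\ y_1\ge0\}$ let $S(y)=\{(0,y_2,\pm y_0)\}$. Condition (H2) holds with the minus sign and fails with the plus sign. The semigroup is polyhedral only in the first case.

**Counterexample.** The bound on the number of faces in (a) cannot be omitted. Let $f$ be continuous, concave and nondecreasing on $[0,\infty)$, with $f(0)=3/2$ and $f<2$. Let it be piecewise affine with infinitely many pieces, only finitely many of which meet any interval $[\varepsilon,\infty)$, $\varepsilon>0$.

For $y=(y_0,\dots,y_3)\in R^4_+$, let $S(y)$ consist of the vectors $(0,u,-u,z)$ such that

$$|u|\le y_0,\qquad|z|\le y_0,\qquad u+z\le\alpha y_0+\beta(y_1+y_2)$$

for every affine piece $\alpha+\beta s$ of $f$. This $S$ is not polyhedral. It is constant along trajectories, so $T^\tau(a)=(a+\tau S(a))\cap R^4_+$.

If $a_1+a_2\le\tau a_0/2$, nonnegativity forces $|u|\le a_0/2$, and all the inequalities coming from $f$ are redundant. For the remaining $a$, a fixed finite set of them suffices. Thus every $T^\tau$ is polyhedral although $S$ is not. Theorem 1 still gives the form of each $T^\tau$ in such a case.

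Boundedness of the rates is also essential. For a nonnegative matrix $A$, the reachability relation of $\dot y\le Ay$ has closure $\{(a,b)\mid b\le e^{\tau A}a\}$, which in general does not have the form stated in the introduction. The criterion for models with free disposal is not determined here.

## References

J.-P. Aubin, H. Frankowska and C. Olech, 1986, Controllability of convex processes, SIAM J. Control Optim. **24**, 1192–1211.

C. Conley and R. Easton, 1971, Isolated invariant sets and isolating blocks, Trans. Amer. Math. Soc. **158**, 35–61.

S. M. Harwood and P. I. Barton, 2016, Efficient polyhedral enclosures for the reachable set of nonlinear control systems, Math. Control Signals Systems **28**, article 8.

A. J. Hoffman, 1952, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards **49**, 263–265.

J. F. C. Kingman, 1962, The imbedding problem for finite Markov chains, Z. Wahrscheinlichkeitstheorie **1**, 14–24.

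R. T. Rockafellar, 1974, Convex algebra and duality in dynamic models of production, in: Mathematical Models in Economics, eds. J. Łoś and M. W. Łoś (North-Holland, Amsterdam).

A. Smajdor, 2004, Hukuhara's differentiable iteration semigroups of linear set-valued functions, Ann. Polon. Math. **83**, 1–10.

P. R. Wolenski, 1990, The exponential formula for the reachable set of a Lipschitz differential inclusion, SIAM J. Control Optim. **28**, 1148–1161.

S. Yakovenko, 2026, Bellman semigroups. Quarante ans d'après, arXiv:2610.41436.
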